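# Cubic convergence of the second-order Taylor method at singular solutions of constraint systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method that solves $f(x)\in K$ by replacing $f$, at each step, with its second-degree Taylor polynomial. Here $f$ maps a Hilbert space into $\mathbb R^m$, $\nabla^2f$ is Lipschitz and $K$ is closed. Local cubic convergence is known under metric regularity. We show that it persists without metric regularity if each step goes to a nearest solution of the subproblem. We assume a second-order index condition, and a curvature condition on $K$ satisfied by polyhedra and by the semidefinite cone. The limit is a nearby solution, which may be singular. For equations of corank $r$ satisfying the index condition, we find the exact worst-case exponent of the error after $k$ steps; it is asymptotic to $3^k/4^r$. For $m$ real or complex equations in $n\ge m$ unknowns, the index condition describes exactly the interior of the set of 2-jets that guarantee cubic convergence.

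**1. Introduction.** Let $X$ be a real Hilbert space and let $Y=\mathbb R^m$. We are concerned with the generalized equation

$$0\in f(x)+G(x),\tag{1}$$

where $f:X\to Y$ is smooth and $G\equiv-K$ for a closed set $K\subset Y$. The reduction of a general $G$ to this form, in finite dimension, is recalled in Section 2.

For a set-valued map $G$ between Banach spaces, Dontchev [9] obtained quadratically convergent sequences by linearizing $f$. Geoffroy, Hilout and Pietrus [13] kept one more term:

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+\tfrac12\nabla^2f(x_k)(x_{k+1}-x_k)^2+G(x_{k+1}).\tag{2}$$

They assume that $\nabla^2f$ is $L$-Lipschitz and that the quadratic model at a solution $x^*$ has an $M$-pseudo-Lipschitz inverse. For each $C>ML/6$ they obtain sequences with $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^3$.

By [10], their hypothesis does not depend on the quadratic term of the model: it amounts to metric regularity of $f+G$. We ask whether this term can take the place of regularity. *Can (2) keep its cubic order at a singular solution?*

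A first look suggests that it cannot. Take $K=\{0\}$, $x^*=0$ and

$$f(\xi,w)=\xi^2-w^2+\xi^3.\tag{3}$$

The model at $(t,0)$ is $\xi^2-w^2+t^3-3t^2\xi+3t\xi^2$. It has no zero of norm $o(t^{3/2})$ as $t\downarrow0$, so the estimate of [13] fails for every choice of the next iterate. We shall see that the order three is nevertheless recovered if one lets the limit be any nearby solution and takes the *shortest* step. This is the rule used for Newton's method by Ben-Israel [7] and Robinson [17]. It forces the iterates to approach their limit along directions in which the residual grows linearly.

Newton's method does not benefit from this effect. On (3), started at $(t,0)$, it converges linearly with ratio $1/2$. Fischer, Izmailov and Solodov [12] study such attraction to singular solutions for a family of Newton-type methods. The superlinear rates obtained under Hölderian error bounds in [3] and [15] need an exponent greater than $1/2$, which (3) does not have. For the tensor methods analysed in [11], the order at a rank-one deficiency is $3/2$ over two or three steps. Deflation and $p$-factor methods restore quadratic convergence by modifying the system according to its singular structure [6, 20].

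Our hypothesis is of a classical kind. For equations it is the index condition of Agrachev and Sarychev for local openness [2], [1, Chapter 20]. Conditions of this type are central to Arutyunov's theory of abnormal problems [4], from which we also borrow the use of second-order conditions for a penalized problem. Second-order regularity conditions are known to give square-root estimates (see [5]), and such estimates lead only to the order $3/2$ for (2). To our knowledge the cubic order, the exact uniform exponent and the converse proved below are new.

Section 2 contains the assumptions and two lemmas. In Section 3 we prove cubic convergence and a uniform error bound, and apply them to generic complex systems. Section 4 shows that the bound and the assumptions are sharp.

**2. Preliminaries and standing assumptions.** We write $B_\rho(x)$ for a closed ball and put

$$Q_a(x)=f(a)+\nabla f(a)(x-a)+\tfrac12\nabla^2f(a)(x-a)^2,\qquad S_a=Q_a^{-1}(K),\qquad S=f^{-1}(K).$$

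Thus (2) means $x_{k+1}\in S_{x_k}$.

**Definition 2.1.** A *least-change sequence* with tolerances $\eta_k\in[0,1/2]$ is a sequence such that

$$x_{k+1}\in S_{x_k},\qquad(1-\eta_k)\|x_{k+1}-x_k\|^2\le\operatorname{dist}(x_k,S_{x_k})^2.\tag{4}$$

It is *exact* if all $\eta_k$ vanish. The iteration is *well defined* from $x_0$ if the sets $S_{x_k}$ are nonempty, whatever admissible choices have been made before.

If $S_{x_k}\neq\emptyset$, a step satisfying (4) exists as soon as $\eta_k>0$ or $\dim X<\infty$. As in [13], we count iterations and do not discuss the cost of a step.

For $y\in K$, the tangent cone $T_K(y)$ consists of the limits of $(y_j-y)/t_j$ with $y_j\in K$ and $t_j\downarrow0$. The normal cone $N_K(y)$ consists of the limits of $t_j(z_j-y_j)$, where $t_j\ge0$, $z_j\to y$, and $y_j$ is a point of $K$ nearest to $z_j$.

Fix a solution $x^*$ of (1), and let $r=m-\operatorname{rank}\nabla f(x^*)$ be its *corank*. An *abnormal multiplier* is a nonzero $\lambda\in N_K(f(x^*))$ with $\nabla f(x^*)^*\lambda=0$. We use the following assumptions.

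**(H0)** $K$ is closed.

**(H1)** $f$ is twice Fréchet differentiable on an open ball $V$ centred at $x^*$, and $\nabla^2f$ is $L$-Lipschitz on $V$.

**(H2)** For every abnormal multiplier $\lambda$, the form $h\mapsto\langle\lambda,\nabla^2f(x^*)h^2\rangle$ is negative definite on some $r$-dimensional subspace of $\ker\nabla f(x^*)$.

**(H3)** For every $y\in K$ near $f(x^*)$ and every $w\in T_K(y)$, one has $\operatorname{dist}(y+tw,K)=O(t^2)$ as $t\downarrow0$.

Metric regularity means that there is no abnormal multiplier [16], and (H2) is then void. Example (3) satisfies (H2) without being metrically regular. For equations, (H2) allows singular solutions only if there are more unknowns than equations.

No uniformity is required in (H3). It holds for finite unions of polyhedra. It also holds if, near each of its points $y$, the set $K$ is the inverse image of a closed cone under a $C^2$ submersion vanishing at $y$. This covers the second-order and semidefinite cones; see [8, Section 3.4.4].

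From (H1) we get

$$\|f(x)-Q_a(x)\|\le\tfrac L6\|x-a\|^3\qquad(a,x\in V).\tag{5}$$

If $\dim X<\infty$, any $G$ with closed graph reduces to our setting. One replaces $f$ by $x\mapsto(x,-f(x))$ and takes $K=\operatorname{graph}G$, which changes neither (1) nor (2). Any subspace of translations preserving $K$ should then be factored out before (H2) is tested. Otherwise the new derivative is injective and (H2) reduces to metric regularity.

We need the following case of Stegall's variational principle [19].

**Lemma 2.1.** *Let $\varphi$ be continuous and bounded below on a closed ball of $X$. There are vectors $p$ of arbitrarily small norm such that $\varphi+\langle p,\cdot\rangle$ attains its minimum on this ball.*

The next lemma describes (H2) for equations. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $n\ge m$. Denote by $\mathcal P$ the space of maps $q(x)=Ax+B(x)$ from $\mathbb K^n$ to $\mathbb K^m$, with $A$ linear and $B$ homogeneous quadratic over $\mathbb K$. In (4) and (H2), complex spaces are regarded as real Euclidean spaces.

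**Lemma 2.2.** *Let $K=\{0\}$. A map $q\in\mathcal P$ violates (H2) at $0$ if and only if there are a linear form $\lambda\ne0$ on $\mathbb K^m$ and a subspace $W\subset\mathbb K^n$ of dimension $n-m+1$ such that $\lambda A=0$, $AW=0$, and $\lambda B|_W$ is*

- *positive semidefinite, if $\mathbb K=\mathbb R$;*
- *of rank at most one, if $\mathbb K=\mathbb C$.*

*In particular, (H2) defines an open subset of $\mathcal P$.*

*Proof.* Let $s$ be the corank of $A$ over $\mathbb K$. The subspaces $W$ in question are those of codimension $s-1$ in $\ker A$. A real form has negative index at most $s-1$ exactly when it is positive semidefinite on such a subspace.

In the complex case the real corank is $2s$. The real part of a complex quadratic form has negative index equal to the rank of that form. So (H2) fails exactly when $\lambda B|_{\ker A}$ has rank at most $2s-1$ for some $\lambda\neq0$ with $\lambda A=0$. Such a form is the sum of a square and $s-1$ products of two linear forms. Setting one factor of each product equal to zero yields a subspace containing a suitable $W$. Conversely, restriction to a hyperplane lowers the rank by at most two.

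Openness follows from the compactness of the unit sphere and of the Grassmannian. $\square$

**3. Convergence analysis.** For a solution $\bar x\in V$, let $D=\{v:\nabla f(\bar x)v\in T_K(f(\bar x))\}$, let $D^\circ$ be its polar cone, and put

$$M(\bar x)=\sup\Big\{\operatorname{dist}\big(\nabla f(\bar x)u,\,T_K(f(\bar x))\big)^{-1}:u\in D^\circ,\ \|u\|=1\Big\},\tag{6}$$

with $\sup\emptyset=0$. This number is always finite. Indeed, $D^\circ$ lies in the finite-dimensional space $(\ker\nabla f(\bar x))^\perp$, and $D\cap D^\circ=\{0\}$. For $K=\{0\}$, it is the norm of the Moore–Penrose inverse of $\nabla f(\bar x)$.

Our first theorem recovers both the order and the form of the constant in [13].

**Theorem 3.1.** *Assume (H0)–(H3). For every $\varepsilon>0$ there is $\delta>0$ such that the iteration is well defined from every $x_0\in B_\delta(x^*)$. Every least-change sequence starting there with $\eta_k\to0$ stays in $B_\varepsilon(x^*)$ and converges to a solution $\bar x$ of (1). For each $C>M(\bar x)L/6$ it satisfies*

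$$\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^3\quad\text{for all large }k.\tag{7}$$

The constant $M(\bar x)$ may blow up as $\bar x\to x^*$, and the index from which (7) holds depends on the sequence. Our second theorem shows that for convex polyhedra these effects cost only a bounded number of iterations. Put $g(j)=(3^j+3)/4$, $\nu(k,0)=3^k$ and, for $N\ge1$,

$$\nu(k,N)=\min\{g(j_1)\cdots g(j_N):\ j_i\in\mathbb Z_{\ge0},\ j_1+\dots+j_N=k\}.\tag{8}$$

Then $\nu(k,N)\ge3^k/4^N$, and the ratio of the two sides tends to $1$ as $k\to\infty$. For $k\le N$ one has $\nu(k,N)=(3/2)^k$.

**Theorem 3.2.** *Assume (H1) and (H2). Suppose either that $K=\{0\}$ and $N=r$, or that $K$ is defined by $J$ linear inequalities and $N=2^J$. There are $\eta,\delta,C>0$, with $2C\delta<1$, such that the iteration is well defined from every $x_0\in B_\delta(x^*)$. Every least-change sequence starting there with all $\eta_k\le\eta$ converges to a solution $\bar x$, with $\|x_0-\bar x\|\le2\operatorname{dist}(x_0,S)$ and*

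$$C\|x_k-\bar x\|\le\big(C\|x_0-\bar x\|\big)^{\nu(k,N)}\quad\text{for all }k\ge0.\tag{9}$$

For equations, each unit of corank thus divides the guaranteed number of correct digits by at most four, once for the whole run.

The proofs rest on two propositions. The Aubin property can be expressed as a Lipschitz estimate for the distance to a solution set [18, Chapter 9]. The first proposition gives such an estimate for the *squared* distance. It is essential that the coefficient of $\|x-a\|^2$ is exactly $1$.

**Proposition 3.1.** *Under (H0)–(H2) there are $\kappa,\rho>0$ such that, for all $a,x\in B_\rho(x^*)$,*

$$\operatorname{dist}(a,S_a)^2\le\|x-a\|^2+\kappa\operatorname{dist}(Q_a(x),K).\tag{10}$$

*In particular, $S_a\ne\emptyset$.*

*Proof.* We first find $c\in(0,1]$, with $B_c(x^*)\subset V$, having the following property.

($*$) Let $a,z\in B_c(x^*)$ with $Q_a(z)\notin K$. Let $y$ be a point of $K$ nearest to $Q_a(z)$, and put $A=\nabla Q_a(z)$ and $\lambda=(Q_a(z)-y)/\|Q_a(z)-y\|$. If $\|A^*\lambda\|\le c$, then some unit vector $h$ satisfies $Ah\in\mathbb R\lambda$ and $\langle\lambda,\nabla^2f(a)h^2\rangle\le-c$.

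If there is no such $c$, take counterexamples $(a_j,z_j,y_j,A_j,\lambda_j)$ for $c=1/j$. Then $Q_{a_j}(z_j)\to f(x^*)$ and $A_j\to\nabla f(x^*)$. Along a subsequence, $\lambda_j$ converges to an abnormal multiplier $\lambda$.

Let $W$ be the subspace given by (H2) for $\lambda$. The space $E=W\oplus(\ker\nabla f(x^*))^\perp$ has dimension $m$. The requirement $A_jh\in\mathbb R\lambda_j$ consists of $m-1$ linear conditions, so it is met by a unit vector $h_j\in E$. We may assume $h_j\to h$. Since

$$\|A_jh_j\|=|\langle A_j^*\lambda_j,h_j\rangle|\le1/j,$$

we have $h\in E\cap\ker\nabla f(x^*)=W$. But $\langle\lambda_j,\nabla^2f(a_j)h_j^2\rangle>-1/j$, so $\langle\lambda,\nabla^2f(x^*)h^2\rangle\ge0$. This contradiction proves ($*$).

Now put $\kappa=3/c$ and

$$\varphi_a(z)=\|z-a\|^2+\kappa\operatorname{dist}(Q_a(z),K).$$

Choose $\rho\le c/2$ such that $\varphi_a(x)<c^2/4$ for all $a,x\in B_\rho(x^*)$, and fix such $a$ and $x$. By Lemma 2.1 there are arbitrarily small $p$ for which $\varphi_a+\langle p,\cdot\rangle$ has a minimizer $z$ on $B_c(x^*)$. For $p$ small enough, $\|p\|\le c$ and

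$$\varphi_a(z)\le\varphi_a(x)+2c\|p\|<c^2/4.$$

Hence $\|z-a\|<c/2$, and $z$ is interior to the ball.

Suppose that $Q_a(z)\notin K$, and take $y,A,\lambda$ as in ($*$). Then $z$ is also a local minimizer of

$$\|\cdot-a\|^2+\kappa\|Q_a(\cdot)-y\|+\langle p,\cdot\rangle,$$

which is smooth near $z$. The first-order condition gives $\kappa\|A^*\lambda\|\le2\|z-a\|+\|p\|\le2c$, so ($*$) provides a vector $h$. The second derivative at $z$ in the direction $h$ is

$$2+\kappa\langle\lambda,\nabla^2f(a)h^2\rangle+\kappa\,\frac{\|Ah\|^2-\langle\lambda,Ah\rangle^2}{\|Q_a(z)-y\|}\le2-\kappa c<0,$$

which is impossible.

Therefore $z\in S_a$, and $\operatorname{dist}(a,S_a)^2\le\varphi_a(z)\le\varphi_a(x)+2c\|p\|$. Letting $p\to0$ gives (10). $\square$

For a sequence converging to a solution $\bar x$ we use the notation

$$d_k=x_k-\bar x,\quad e_k=\|d_k\|,\quad\bar y=f(\bar x),\quad A=\nabla f(\bar x),\quad\psi(h)=\operatorname{dist}(\bar y+Ah,K).$$

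**Proposition 3.2.** *Under (H0)–(H2) there is $\Lambda\ge1$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that the iteration is well defined from every $x_0\in B_\delta(x^*)$, and every least-change sequence starting there stays in $B_\varepsilon(x^*)$ and converges to a solution $\bar x$. Moreover, for all $k$,*

$$e_0\le2\operatorname{dist}(x_0,S),\qquad e_{k+1}\le\min\{e_k/2,\ \Lambda e_k^{3/2}\},\tag{11}$$

$$\psi(d_{k+1})\le\tfrac L6(e_k+e_{k+1})^3+\Lambda e_{k+1}^2,\tag{12}$$

$$2\langle d_k,h\rangle\le\kappa\psi(h)+\Lambda\|h\|^2+(\eta_k+\Lambda e_k^{1/2})e_k^2\quad\text{whenever }\|h\|\le e_k.\tag{13}$$

*Proof.* We may assume $\varepsilon\le\rho/3$. Put $s_k=\|x_{k+1}-x_k\|$. As long as the iterates lie in $B_\rho(x^*)$, inequality (10) with $a=x=x_k$, together with (4) and (5), gives

$$s_k^2\le2\kappa\operatorname{dist}(f(x_k),K),\qquad\operatorname{dist}(f(x_{k+1}),K)\le\tfrac L6s_k^3.\tag{14}$$

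Thus $s_0\to0$ as $\delta\to0$, and $s_{k+1}^2\le\kappa Ls_k^3/3$. For small $\delta$, induction gives $s_{k+1}\le s_k/4$ and $\|x_k-x^*\|\le\delta+\frac43s_0\le\varepsilon$. So the iteration is well defined and converges, and by (14) its limit is a solution.

We have $e_{k+1}\le\frac43s_{k+1}\le\frac13s_k$, hence $\frac23s_k\le e_k\le\frac43s_k$. This proves the second part of (11). If $x\in S$ and $\|x-x_0\|\le\delta$, then (4), (10) and (5) give, for small $\delta$,

$$s_0^2\le2(1+\kappa L\delta/6)\|x-x_0\|^2\le\tfrac94\|x-x_0\|^2.$$

The first part of (11) follows.

Let $L_1$ bound $\|\nabla^2f\|$ on $B_\rho(x^*)$. Then $\|f(\bar x+h)-\bar y-Ah\|\le L_1\|h\|^2/2$ when $\bar x+h\in B_\rho(x^*)$. With (14), this gives (12).

Finally, let $\|h\|\le e_k$. Apply (10) with $a=x_k$ and $x=\bar x+h$, and use (4) and (5):

$$(1-\eta_k)(e_k-e_{k+1})^2\le\|d_k-h\|^2+\kappa\Big(\psi(h)+\tfrac{L_1}2\|h\|^2+\tfrac L6(2e_k)^3\Big).$$

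The left side is at least $e_k^2-\eta_ke_k^2-2e_ke_{k+1}$. Expand $\|d_k-h\|^2$, and use (11) and $e_k\le1$. After enlarging $\Lambda$, we obtain (13). $\square$

*Proof of Theorem 3.1.* We may take $\varepsilon$ so small that (H3) applies at $\bar y$. By Proposition 3.2, only (7) remains to be proved. If some $e_k$ vanishes, so do all later ones. We therefore assume $e_k>0$ for all $k$, and put $u_k=d_k/e_k$.

Let $w\in T_K(\bar y)$, and let $(v_k)$ be a sequence with $\|v_k\|\le1$ and $Av_k=w$. By (H3) there is $C_w$ such that $\psi(tv_k)\le C_wt^2$ for all $k$ and all small $t>0$. For $\theta\in(0,1]$ and large $k$, inequality (13) with $h=\theta e_kv_k$ gives

$$2\theta\langle u_k,v_k\rangle\le(\kappa C_w+\Lambda)\theta^2+\eta_k+\Lambda e_k^{1/2}.$$

Let $k\to\infty$, divide by $\theta$, and let $\theta\to0$. We get

$$\limsup_{k\to\infty}\,\langle u_k,v_k\rangle\le0.\tag{15}$$

First take for $v_k$ the orthogonal projection of $u_k$ on $\ker A$, with $w=0$. By (15) this projection tends to zero. Since $(\ker A)^\perp$ has finite dimension, $(u_k)$ is relatively compact. Next take for $v_k$ any fixed unit vector of $D$. By (15), every cluster point of $(u_k)$ is a unit vector of $D^\circ$.

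Let $y_k$ be a point of $K$ nearest to $\bar y+Ad_k$. The vectors $w_k=(y_k-\bar y)/e_k$ are bounded, and their cluster points lie in $T_K(\bar y)$. Since $\psi(d_k)/e_k=\|Au_k-w_k\|$, definition (6) gives

$$\liminf_{k\to\infty}\psi(d_k)/e_k\ge1/M(\bar x).$$

Divide (12) by $e_{k+1}$, and note that $e_{k+1}/e_k\to0$ by (11). We obtain

$$\frac1{M(\bar x)}\le\frac L6\,\liminf_{k\to\infty}\frac{e_k^3}{e_{k+1}},$$

which proves (7). $\square$

*Proof of Theorem 3.2.* We use Proposition 3.2, decreasing $\delta$ when necessary. The constants $b,\gamma,C_1,C_2$ below do not depend on the sequence or on its limit.

*Step 1: the linearized residual has few slopes.* We construct a continuous convex function $\psi_1$ with $\psi/b\le\psi_1\le b\psi$, and a set $\Sigma$ of at most $N$ positive numbers. Both depend on $\bar x$. They will be such that, for every $h$, the slope $\mu(h)=\operatorname{dist}(0,\partial\psi_1(h))$ satisfies

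$$\mu(h)=0,\quad\text{or}\quad\mu(h)\ge\gamma,\quad\text{or}\quad\sigma\le\mu(h)\le b\sigma\ \text{ for some }\sigma\in\Sigma.\tag{16}$$

Suppose $K=\{0\}$. Let $\sigma_i$ be the positive singular values of $A$, with orthonormal right singular vectors $v_i$. Put $\psi_1(h)=\sum_i\sigma_i|\langle v_i,h\rangle|$ and $b=\sqrt m$. Then $\mu(h)^2$ is the sum of the $\sigma_i^2$ for which $\langle v_i,h\rangle\ne0$. For $\bar x$ near $x^*$, the $m-r$ largest singular values exceed a fixed $\gamma>0$. We let $\Sigma$ consist of the others.

Suppose $K=\{y:\langle p_i,y\rangle\le\beta_i,\ 1\le i\le J\}$. Put

$$\psi_1(h)=\max\big\{0,\ \max_i(\langle p_i,\bar y+Ah\rangle-\beta_i)\big\}.$$

By Hoffman's theorem [14], the distance to $K$ is bounded by a constant times the largest violation of these inequalities. The reverse bound is clear, so $b$ exists and depends only on the inequalities. The set $\partial\psi_1(h)$ either contains $0$ or is the convex hull of some of the vectors $A^*p_i$. Hence $\mu$ takes at most $2^J$ positive values. We let these form $\Sigma$, and take $\gamma=1$.

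*Step 2: each iterate selects a slope.* Let $k\ge1$ and $e_k>0$. By (11) and (12),

$$\psi_1(d_k)\le\tau:=C_1e_{k-1}^3.$$

Let $h$ minimize $\psi_1+4\tau e_k^{-2}\|\cdot-d_k\|^2$ over $X$. Comparison with the value at $d_k$ gives $\|h-d_k\|\le e_k/2$. The optimality condition then gives

$$\mu(h)\le4\tau/e_k.$$

We also have $2\langle d_k,h\rangle\ge e_k^2$ and $\|h\|\le2e_k$. Put $\theta=1/(8\Lambda)$. Since $\psi_1$ is convex and $\psi_1(0)=0$,

$$\psi_1(\theta h)\le\theta\psi_1(h)\le\theta\mu(h)\|h\|.$$

Choose $\eta$ and $\delta$ so that $\eta+\Lambda(2\delta)^{1/2}\le\theta/4$. Then (13), applied to $\theta h$, yields

$$\theta e_k^2\le2\kappa b\theta\mu(h)e_k+\tfrac\theta2e_k^2+\tfrac\theta4e_k^2.$$

Thus $\mu(h)\ge e_k/(8\kappa b)$.

Combine the two bounds on $\mu(h)$ with (16). For a suitable constant $C_2\ge\max\{1,1/\gamma\}$, there is $\sigma\in\Sigma\cup\{\gamma\}$ such that

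$$e_k\le C_2\sigma,\qquad\sigma e_k\le C_2e_{k-1}^3.$$

Put $C=C_2^2$ and $E_k=Ce_k$, and require $2C\delta<1$, so that $E_0<1$. Let $t_k$ be the least element of $C_2^3\Sigma\cup\{1\}$ which is not smaller than $E_k$. Then $t_k\le C_2^3\sigma$, and so

$$E_k\le t_k\le1,\qquad t_kE_k\le E_{k-1}^3.\tag{17}$$

*Step 3: counting.* Fix $k\ge1$ with $e_k>0$. Since $(E_l)$ is nonincreasing, so is $t_1,\dots,t_k$. The indices $1,\dots,k$ therefore split into an initial run of length $j_0\ge0$ on which $t_l=1$, followed by at most $N$ runs on which $t_l$ is constant. On the initial run, (17) gives $E_{j_0}\le E_0^{3^{j_0}}$.

Consider a later run $i+1,\dots,i+j$, with common value $t$. By (17), $E_{i+1}\le E_i^{3/2}$, and $E_l/\sqrt t\le(E_{l-1}/\sqrt t)^3$ along the run. With $p=3^{j-1}$, and since $t\ge E_{i+1}$,

$$E_{i+j}\le E_{i+1}^{\,p}\,t^{-(p-1)/2}\le E_{i+1}^{(p+1)/2}\le E_i^{\,g(j)}.\tag{18}$$

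Allowing empty runs, for which $g(0)=1$, we conclude that $E_k\le E_0^{\alpha}$ with

$$\alpha=3^{j_0}g(j_1)\cdots g(j_N),\qquad j_0+\dots+j_N=k.$$

If $N=0$, then $\alpha=3^k$. If $N\ge1$, the inequality $3^{j_0}g(j_1)\ge g(j_0+j_1)$ gives $\alpha\ge\nu(k,N)$. This proves (9). $\square$

For complex systems, about $\sqrt{2m}$ spare unknowns make (H2) hold everywhere, generically.

**Corollary 3.1.** *Let $d=n-m\ge1$, $m\le d(d+1)/2$ and $p\ge2$. For all polynomial maps $f:\mathbb C^n\to\mathbb C^m$ of degree at most $p$ outside a proper algebraic subset, Theorems 3.1 and 3.2 apply at every solution of every equation $f(x)-y=0$, singular solutions included.*

*Proof.* We bound the codimension of the set described in Lemma 2.2. The pairs $([\lambda],W)$ form a projective variety of dimension $(m-1)(d+2)$. For a fixed pair, the conditions on $A$ have codimension $mn-(m-1)^2$. The condition on $B$ has codimension $d(d+1)/2$, that of the forms of rank at most one in $d+1$ variables.

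So the maps in $\mathcal P$ violating (H2) form an algebraic set of codimension at least

$$mn-(m-1)^2-(m-1)(d+2)+\tfrac{d(d+1)}2=d+1+\tfrac{d(d+1)}2>n.$$

For each $x$, the linear map $f\mapsto(\nabla f(x),\nabla^2f(x))$ is onto. Hence the pairs $(f,x)$ at which (H2) fails have codimension greater than $n$. Their projection on the space of maps $f$ lies in a proper algebraic subset. $\square$

**4. Sharpness of the results.** We first show that, for equations, the exponent in (9) cannot be increased for any $k$, whatever the constants.

**Theorem 4.1.** *Let $r\ge1$ and $K=\{0\}$. There is a map $f$ between Euclidean spaces, satisfying (H0)–(H3) at $x^*=0$ with corank $r$, with the following property. For every $k\ge1$ there are exact least-change sequences, contained in arbitrarily small neighbourhoods of $0$, with $e_k=e_0^{\nu(k,r)}>0$.*

*Proof.* Write $x=(t,\xi,w)$, where $t\in\mathbb R$, $\xi\in\mathbb R^{r+1}$, and $w=(w_i^+,w_i^-)_{1\le i\le r}$ with $w_i^\pm\in\mathbb R^r$. Let $v_0,\dots,v_r$ be the canonical basis of $Y=\mathbb R^{r+1}$, and let $P$ be the orthogonal projection on $\mathbb Rv_0$. Put

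$$H(w)=\tfrac15\sum_{i=1}^r\big(\|w_i^+\|^2-\|w_i^-\|^2\big)v_i,$$

so that $\|H(w)\|\le\|w\|^2/5$. Fix a smooth function $\chi$ equal to $1$ on $[-1/8,1/8]$ and to $0$ outside $(-1/4,1/4)$. Let $(k_n)_{n\ge2}$ take every positive integer value infinitely often.

For each $n$ we make the following construction, omitting most indices $n$. Put $k=k_n$, $t_n=2^{-n}$, $\epsilon_0=t_n^2$ and $\sigma_0=1$. Cut $\{1,\dots,k\}$ into $r$ consecutive runs whose lengths realize the minimum in (8). Let $i(l)$ be the number of the run containing $l$, and put $i(0)=0$.

Define recursively $\sigma_i=\epsilon_{l-1}^{3/2}$ when $l$ is the first index of run $i$, and

$$\epsilon_l=\epsilon_{l-1}^3/\sigma_{i(l)}\qquad(1\le l\le k).$$

For an empty run put $\sigma_i=0$. Then $\epsilon_l\le\sigma_{i(l)}$, $\epsilon_l\le\epsilon_{l-1}/4$, and $\sigma_i\le t_n^3$ for $i\ge1$. The computation (18) holds for $(\epsilon_l)$ with equalities, so $\epsilon_k=\epsilon_0^{\nu(k,r)}$.

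Put $\xi_l=\epsilon_lv_{i(l)}$ for $l\le k$, $\xi_{k+1}=0$, $x_l=(t_n,\xi_l,0)$ and $A_n=\operatorname{diag}(\sigma_0,\dots,\sigma_r)$. Define

$$f_n(x)=\chi\Big(\frac{t-t_n}{t_n}\Big)(A_n-P)\xi-\sum_{l=0}^{k-1}\chi\Big(\frac{\|x-x_l\|}{\epsilon_l}\Big)A_n\xi_{l+1},$$

$$f(x)=P\xi+H(w)+\sum_{n\ge2}f_n(x).$$

The $f_n$ are supported in the disjoint slabs $|t-t_n|\le t_n/4$, and the terms of the sum over $l$ have disjoint supports. Also $\|A_n-P\|\le t_n^3$ and $\|A_n\xi_{l+1}\|=\epsilon_l^3$. So, on the unit ball, $f_n$ has $C^2$ norm $O(t_n)$ and third derivatives bounded independently of $n$. This gives (H1).

The Taylor polynomial of $f$ at $0$ is $P\xi+H(w)$, which has corank $r$. An abnormal multiplier has a nonzero component along some $v_i$ with $i\ge1$. Then (H2) holds with the space of the variable $w_i^+$ or $w_i^-$.

For $0\le l\le k$, the map $f$ coincides near $x_l$ with the quadratic polynomial $A_n(\xi-\xi_{l+1})+H(w)$. This polynomial is therefore $Q_{x_l}$, and it vanishes at $x_{l+1}$. Since $\epsilon_j\le\sigma_{i(j)}$ for all $j\le k$, we can write $\xi_{l+1}-\xi_l=A_np$ with $\|p\|\le2$. For every $x\in S_{x_l}$,

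$$\|x-x_l\|^2-\|x_{l+1}-x_l\|^2=\|x-x_{l+1}\|^2-2\langle H(w),p\rangle\ge\tfrac15\|x-x_{l+1}\|^2.$$

Hence $x_{l+1}$ is the unique point of $S_{x_l}$ nearest to $x_l$. Finally $f(x_{k+1})=0$, so the exact sequence from $x_0$ stops at $\bar x=x_{k+1}$, and $e_l=\epsilon_l$ for $l\le k$. $\square$

We turn to the necessity of (H2). Let $K=\{0\}$, and let $\mathcal P$ be as in Lemma 2.2. Call $q\in\mathcal P$ *good* if the following holds for every polynomial map $f$ over $\mathbb K$ with $f(x)=q(x)+O(\|x\|^3)$, and for every $\varepsilon>0$. From all $x_0$ close enough to $0$, the exact iteration is well defined, and its sequences stay in $B_\varepsilon(0)$ and converge with $e_{k+1}=O(e_k^3)$.

**Theorem 4.2.** *Let $\mathbb K=\mathbb R$ or $\mathbb C$, and $n\ge m$. The interior of the set of good maps in $\mathcal P$ consists exactly of the maps satisfying (H2) at $0$.*

*Proof.* One inclusion follows from Theorem 3.1 and Lemma 2.2. Conversely, let $q$ violate (H2), and take $\lambda$ and $W$ from Lemma 2.2.

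A linear change of coordinates in $\mathbb K^m$ does not affect the iteration, so we may assume that $\lambda$ is the last coordinate. Write $q=(q',q_m)$. Then $q_m$ is a quadratic form, and the linear part $A'$ of $q'$ vanishes on $W$, which has codimension $m-1$.

After an arbitrarily small perturbation, $\ker A'=W$, and $q_m|_W$ is positive definite in the real case, or of rank exactly one in the complex case. It suffices to show that such a $q$ is not good. Note that $Z=\{q'=0\}$ is, near $0$, a manifold tangent to $W$.

*The real case.* We have $q_m\ge0$ on $Z\cap B_\varepsilon(0)$ for some $\varepsilon>0$. Let $\ell$ be a nonzero linear form and $f=(q',q_m+\ell^3)$. Then

$$Q_a(x)=\big(q'(x),\ q_m(x)+\ell(x)^3-(\ell(x)-\ell(a))^3\big).$$

If $\ell(a)>0$, the last component is positive on $Z\cap B_\varepsilon(0)$. So $S_a\cap B_\varepsilon(0)=\emptyset$ for points $a$ arbitrarily close to $0$.

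*The complex case.* After scaling the last coordinate, $q_m=\ell^2$ on $W$, where $\ell(x)$ is the Hermitian product of $x$ with a unit vector $v\in W$. Hence $q_m(x)=\ell(x)^2+\sum_i\ell_i(x)(A'x)_i$ for some linear forms $\ell_i$. Put

$$f=(q',f_m),\qquad f_m=\ell^2+\sum_i\ell_iq_i'+\alpha\ell^3,$$

and choose $\alpha\in\{0,1\}$ so that the cubic part $\Gamma$ of $f_m$ satisfies $\Gamma(v)\ne0$. Then $f(x)=q(x)+O(\|x\|^3)$, and

$$S_a=\{x\in Z:\ \ell(x)^2(1+\alpha\ell(x))=\Gamma(x-a)\}.\tag{19}$$

Near $0$, the manifold $Z$ is the graph of a holomorphic map $\phi$ from $W$ to $W^\perp$ with $\nabla\phi(0)=0$. Let $a=\zeta+\phi(\zeta)\in Z$ and $\tau=\ell(a)\ne0$. The estimates below are uniform as $a\to0$.

The curve $x(s)=\zeta+sv+\phi(\zeta+sv)$ lies in $Z$. It satisfies $\ell(x(s))=\tau+s$, and $\|x(s)-a\|=(1+o(1))|s|$ for $|s|\le2|\tau|$. Substitute it in the equation in (19). On the circle $|s+\tau|=|\tau|^{5/4}$, the left side has modulus at least $|\tau|^{5/2}/2$, while the right side is $O(|\tau|^3)$. By Rouché's theorem there is a root inside the circle. Thus

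$$\operatorname{dist}(a,S_a)\le(1+o(1))|\tau|.$$

Let $a+h$ be a point of $S_a$ nearest to $a$. By (19), $\ell(a+h)=O(|\tau|^{3/2})$, so $\ell(h)=-\tau+o(|\tau|)$. Together with $\|h\|\le(1+o(1))|\tau|$, this forces $h=-\tau v+o(|\tau|)$. Using (19) again,

$$|\ell(a+h)|^2=(1+o(1))\,|\Gamma(v)|\,|\tau|^3.$$

Now start from $x_0\in Z$ close to $0$, with $\ell(x_0)\ne0$. By induction, the exact sequence stays in $Z$ near $0$, and $|\ell(x_{k+1})|$ lies between two positive multiples of $|\ell(x_k)|^{3/2}$. Its steps have length at most $2|\ell(x_k)|$, so it converges and $e_k$ is comparable to $|\ell(x_k)|$. The order is exactly $3/2$. $\square$

Two examples show that the remaining ingredients of Theorem 3.1 are needed.

**Example 4.1.** *The least-change rule cannot be omitted.* For (3), take $\xi_0>0$ small, $w_0=0$, and

$$\xi_{k+1}=\xi_k^{3/2},\qquad w_{k+1}^2=\xi_{k+1}^2+\xi_{k+1}^3+(\xi_k-\xi_{k+1})^3.$$

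This sequence satisfies (2). Since $w_k^2\sim2\xi_k^2$, it converges to $0$ with order exactly $3/2$.

**Example 4.2.** *Assumption (H3) cannot be omitted, even for convex $K$.* Let $\epsilon_0=1/16$ and $\epsilon_{k+1}=\epsilon_k^{3/2}$. Let $K\subset\mathbb R^2$ be the epigraph of the convex function

$$\phi(\xi)=\max\Big\{0,\ \sup_k\big(2(\epsilon_k+\epsilon_{k+1})\xi-2\epsilon_k\epsilon_{k+1}\big)\Big\},$$

which interpolates $2\xi^2$ at the points $\epsilon_k$. With $\chi$ as above, put

$$f(\xi,w)=\Big(\xi,\ w^2+\sum_k2\epsilon_k^3\,\chi\big((\xi-\epsilon_k)/\epsilon_k\big)\Big).$$

At $x^*=0$ the corank is $1$, and the abnormal multipliers are the positive multiples of $(0,-1)$. Assumptions (H0)–(H2) hold.

For $x_k=(\epsilon_k,0)$ we have $S_{x_k}=\{\phi(\xi)\le w^2+2\epsilon_{k+1}^2\}$, which contains $x_{k+1}$. Every $x=(\xi,w)$ in this set satisfies $w^2\ge2(\epsilon_k+\epsilon_{k+1})(\xi-\epsilon_{k+1})$. Hence

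$$\|x-x_k\|^2-\|x_{k+1}-x_k\|^2=(\xi-\epsilon_{k+1})^2+w^2-2(\epsilon_k-\epsilon_{k+1})(\xi-\epsilon_{k+1})\ge0.$$

So every tail of $(x_k)$ is an exact least-change sequence, and its order is exactly $3/2$.
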